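# The Region Accepted by the Soft Margin Kernel Covering Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularised minimum volume covering ellipsoid detects novelties by minimising a volume in feature space, with the aim of accepting a small region of input space. We determine the region that its soft margin version accepts as the sample grows and the regularisation vanishes. The result covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels, with fixed or shrinking bandwidth, and every continuous positive density on a convex body. The optimised Mahalanobis distance is asymptotically the larger of the ellipsoid's threshold and the ordinary, equally weighted kernel Mahalanobis distance. The ellipsoid itself rejects a positive fraction of every part of the support, so it converges to no set of positive volume. An inflated ellipsoid converges to a minimum volume set for the Laplace kernel. For the Gaussian kernel it can converge to a set of *maximum* volume.

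## 1 Introduction

A novelty detector should accept most of the distribution that generated its training data, and as little of the input space as possible. Dolia, De Bie, Harris, Shawe-Taylor and Titterton [8] proposed to do this with a regularised minimum volume covering ellipsoid (RMVCE) in a kernel-defined feature space. A log-determinant programme assigns weights to the training points. The weights define a Mahalanobis distance $\hat D$ and a threshold $\mu$, and the ellipsoid is $\{\hat D\le\mu\}$. Their analysis bounds the probability of a false alarm. We ask which region of input space is accepted, and whether its volume is minimal.

Several related problems have been solved. Vert and Vert [18] showed that the Gaussian one-class SVM with shrinking bandwidth estimates a truncated density. The kernel Mahalanobis distance with equal weights is itself a novelty score [1, 6], and Pauwels, Bach and Vert [14] found its limit for Sobolev-type kernels. For optimised weights, the weak limit of unregularised polynomial D-optimal designs is known [3, 4], as are the orders of the maximal effective dimension and information gain of standard kernels [9]. As far as we know, the limit of $\hat D$ has not been found for any kernel. The difficulty is that the optimal weights depend on the whole sample and can jump between zero and their upper bound from one point to the next.

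Our main result is that
$$\hat D(x)\approx\max\{\mu,\ \bar D(x)\},$$
where $\bar D$ is the distance obtained by setting every weight to its upper bound. The threshold $\mu$ can also be found without solving the programme. So the optimisation leaves the scores of the outliers unchanged to first order, and moves all other points to the surface of the ellipsoid. This resembles the truncation in [18], but it holds for a whole class of kernels and does not need a shrinking bandwidth. The proof needs no formula for the limit of $\bar D$.

We then use this result to answer the question about volume, both for the ellipsoid itself and for its inflations.

## 2 The Soft Margin Kernel Ellipsoid

Let $k$ be a kernel on $\mathbb R^d$ with feature map $\phi$ and reproducing kernel Hilbert space norm $\|\cdot\|$, and let $\gamma>0$. For a finite measure $\alpha$ put
$$M_\alpha=\int\phi\otimes\phi\,d\alpha+\gamma I,\qquad \mathcal E_\alpha(f)=\langle f,M_\alpha f\rangle=\int f^2d\alpha+\gamma\|f\|^2 .$$
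The Mahalanobis distance is
$$D(x,\alpha)=\langle\phi(x),M_\alpha^{-1}\phi(x)\rangle=\max_{f\ne0}\frac{f(x)^2}{\mathcal E_\alpha(f)}.\tag{1}$$

Let $x_1,\dots,x_n$ and a test point $X$ be drawn independently from $P$, and let $P_n$ be the empirical measure. Fix $\nu\in(0,1)$. The soft margin RMVCE [8] chooses $\hat\alpha=\sum_i\hat\alpha_i\delta_{x_i}$ to solve
$$\max_\alpha\ \log\det(M_\alpha/\gamma)\quad\text{s.t.}\quad 0\le\alpha_i\le\frac1{\nu n},\quad\sum_i\alpha_i=1 .\tag{2}$$
Write $\hat D=D(\cdot,\hat\alpha)$. As for other bounded design problems [15], optimality is equivalent to the existence of $\mu>0$ such that
$$(\hat\alpha_i-\beta_i)\,(\hat D(x_i)-\mu)\ge0\quad\text{for all $i$ and all }\beta_i\in[0,1/(\nu n)].\tag{3}$$
This $\mu$ is the threshold in the primal problem of [8]. If it is not unique, any measurable choice will do. The ellipsoid inflated by a factor $\rho$ accepts $\hat A(\rho)=\{x\in\mathbb R^d:\hat D(x)\le\rho\mu\}$.

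We compare $\hat D$ with $\bar D=D(\cdot,P_n/\nu)$, which is $\nu$ times the ordinary kernel Mahalanobis distance with ridge $\nu\gamma$. Put $\bar A(\rho)=\{\bar D\le\rho\mu\}$. Since $\hat\alpha\le P_n/\nu$, we have $\hat D\ge\bar D$ and $\hat A(\rho)\subseteq\bar A(\rho)$.

*Assumptions.* The following hold throughout.

**(A1)** $P$ has a continuous, strictly positive density $p$ on a compact convex set $\Omega$. We choose the origin so that $\Omega$ contains a ball $B(0,r)$, $r>0$.

A *weight* is a continuous, strictly positive function $a$ on $\Omega$, identified with the measure $a1_\Omega\,dx$. In particular, $D(x,c)$ is defined for constants $c>0$.

**(A2)** The kernel satisfies $k(x,x)=1$ and
$$k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}\sigma^ds(\sigma|\omega|)\,d\omega .$$
Here $s$ is a fixed positive nonincreasing function on $(0,\infty)$, and $u^qs(u)$ is nonincreasing on $[u_0,\infty)$ for some $q>d$ and some $u_0$. We may take $q\le d+1$ and $u_0\ge2$.

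**(A3)** As $n\to\infty$, the bandwidth $\sigma=\sigma_n$ stays bounded, $\lambda=\gamma_n/\sigma_n^d\to0$, and $N_\infty=\max_{x\in\Omega}D(x,1)$ satisfies $N_\infty\log N_\infty=o(n)$.

Assumption (A2) holds for the Gaussian kernel, and for the Matérn kernels $s\propto(1+u^2)^{-b}$ with $2b>d$, which include the Laplace kernel. It also holds for the inverse multiquadrics, where $s'<0$ and $s'/s\to-1$. Since $N_\infty\le1/\gamma$, the last part of (A3) holds whenever $n\gamma/\log n\to\infty$.

## 3 The Mahalanobis distance for fixed weights

In this section there is no sampling. The norm is
$$\|f\|^2=(2\pi)^{-d}\int\frac{|\hat f(\omega)|^2}{\sigma^ds(\sigma|\omega|)}\,d\omega .\tag{4}$$
Hence every fixed band-limited Schwartz function $g$ satisfies $\gamma\|g\|^2=O(\lambda)\to0$. Such a function can have $g(0)=1$ and arbitrarily small $L^2$ norm. By (1), our normalising constant $N=D(0,1)$ therefore tends to infinity.

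We start with a kernel version of the affine comparison used for polynomial Christoffel functions [7].

**Lemma 1.** *If $T(z)=Bz+z_0$ with $B$ invertible and $\|B\|\le1$, then $\|f\circ T\|^2\le|\det B|^{-1}\|f\|^2$. If $x\in\Omega$ and $B(y,\delta)\subseteq\Omega$, then for all $c>0$*
$$D(y,c)\le(1+|x-y|/\delta)^d\,D(x,c).\tag{5}$$

*Proof.* A change of variables in (4) produces the factor $|\det B|^{-1}$ and replaces $s(\sigma|\omega|)$ by $s(\sigma|B'\omega|)$, which is at least as large. For (5), let $x\ne y$, $t=\delta/(\delta+|x-y|)$ and $T(z)=y+t(z-x)$. This is a homothety whose centre is at distance $\delta$ from $y$, so $T\Omega\subseteq\Omega$. Hence $\mathcal E_c(f\circ T)\le t^{-d}\mathcal E_c(f)$, while $(f\circ T)(x)=f(y)$. ∎

For $c\le c'$, (1) gives $D(x,c')\le D(x,c)\le(c'/c)D(x,c')$. By this, (5) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which
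$$D(x,c)/N\to G(x,c)\quad\text{locally uniformly on }\Omega^\circ\times(0,\infty),$$
with $G$ continuous and positive. We call $G$ a *profile*, and work along such a subsequence from now on.

The next lemma shows that the maximiser in (1) concentrates near $x$. For orthogonal polynomials this property is called the Nevai condition [5], and ratio limits like the one below are known [10]. Our proof uses the fact that the maximiser is almost invariant under an open set of linear maps.

**Lemma 2.** *Let $a$ be a weight, let $x\in\Omega^\circ$, and let $f=M_a^{-1}\phi(x)/D(x,a)^{1/2}$. Then $\int_{\Omega\setminus B(x,\delta)}f^2\to0$ for every $\delta>0$. Moreover $D(x,a)/D(x,a(x))\to1$.*

*Proof.* Translate $x$ to $0$. We have $\mathcal E_a(f)=1$ and, for every $g$ in the Hilbert space,
$$\int_\Omega fg\,a+\gamma\langle f,g\rangle=g(0)/D(0,a)^{1/2}.\tag{6}$$
For a fixed band-limited Schwartz function $g$, the right side and $\gamma\langle f,g\rangle$ both tend to zero. These functions are dense in $L^2(\Omega)$, where $f$ is bounded. So $f\to0$ weakly in $L^2(\Omega)$.

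Fix $\varepsilon>0$. Choose $t<1$ close to $1$, and then a small ball $U$ of matrices around $tI$, so that every $B\in U$ satisfies
$$\|B\|\le1,\qquad B\Omega\subseteq\Omega,\qquad |\det B|^{-1}\max_{y\in\Omega}\frac{a(y)}{a(By)}\le1+\varepsilon .$$
By Lemma 1, $\mathcal E_a(f\circ B)\le1+\varepsilon$. Since $f\circ B$ and $f$ agree at $0$, (6) gives
$$\mathcal E_a(f\circ B-f)=\mathcal E_a(f\circ B)-1\le\varepsilon .$$
Let $\tilde f(y)$ be the average of $f(By)$ over $B$ uniform in $U$. By Jensen's inequality, $\int_\Omega(\tilde f-f)^2a\le\varepsilon$.

For $y\in\Omega\setminus\{0\}$ the random vector $By$ has a density $\psi_y$ on $\Omega$. It does not depend on $n$ and is bounded by $C_U|y|^{-d}$. By weak convergence, $\tilde f(y)=\int_\Omega f\psi_y$ tends to zero pointwise and boundedly on $\Omega\setminus B(0,\delta)$. Hence $\limsup\int_{\Omega\setminus B(0,\delta)}f^2a\le\varepsilon$, which proves the first claim.

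If $b$ is a weight with $b(x)=a(x)$, it follows that $\mathcal E_b(f)=1+\int_\Omega(b-a)f^2\to1$. So $\liminf D(x,b)/D(x,a)\ge1$. Exchanging $a$ and $b$ proves the second claim. ∎

Since $D(x,a)\le D(x,\min a)$, we obtain for every weight $a$
$$D(x,a)/N\to G(x,a(x))\quad\text{pointwise, and boundedly on compact subsets of }\Omega^\circ.\tag{7}$$
We also need to know that the distance is large where the weight is small or absent.

**Lemma 3.** *(i) There is a constant $C$, the same for all profiles, such that $G(x,c)\ge c^{-(1-d/q)}/C$ for all $x\in\Omega^\circ$ and $c\le2^{-q}$. Each $G(x,\cdot)$ is strictly decreasing.*

*(ii) For every $\delta>0$, $D(x,1)/N\to\infty$ uniformly on $\{x:\operatorname{dist}(x,\Omega)\ge\delta\}$.*

*Proof.* Let $f$ be the function of Lemma 2 for $a=1$ and $x=0$. Then $f(0)^2=N$, $\int_\Omega f^2\le1$ and $|f|\le\|f\|\le\gamma^{-1/2}$. Let $\chi$ be the characteristic function of a smooth even probability density on the unit ball. For $0<t\le1/2$ put $g_t(y)=\chi(y/\sigma)f(ty)$, so that $g_t(0)^2=N$. We claim that
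$$\gamma\|g_t\|^2\le C(\lambda t^{-d}+t^{q-d}).\tag{8}$$

Splitting the integral at $|y|=r/t$ and using the rapid decay of $\chi$ gives $\int_{\mathbb R^d}g_t^2\le t^{-d}+Ct/\lambda$. By Plancherel's theorem, the frequencies $\sigma|\omega|\le u_0$ therefore contribute at most $C(\lambda t^{-d}+t)$ to $\gamma\|g_t\|^2$.

For the other frequencies, $\hat g_t(\omega)$ is an average over $|\xi|\le1$ of $t^{-d}\hat f(\omega_\xi)$, where $\omega_\xi=(\omega-\xi/\sigma)/t$. If $\sigma|\omega|>u_0$, then $|\omega_\xi|\ge|\omega|/(2t)$, and so $s(\sigma|\omega|)\ge(2t)^{-q}s(\sigma|\omega_\xi|)$. By Jensen's inequality these frequencies contribute at most $t^{-d}(2t)^q\gamma\|f\|^2$. This proves (8).

(i) Since $t\Omega\subseteq\Omega$, we have $\int_\Omega g_t^2\le t^{-d}$. Using $g_t$ in (1) gives $1/G(0,c)\le ct^{-d}+Ct^{q-d}$. Take $t=c^{1/q}$ and apply (5) with $y=0$ to get the lower bound.

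By the spectral theorem, $D(x,c)=\int_0^\infty(cu+\gamma)^{-1}dm(u)$ for a positive measure $m$. This is analytic in $\operatorname{Re}c>0$, with modulus at most $D(x,\operatorname{Re}c)$. By Vitali's theorem $G(x,\cdot)$ is analytic. It is nonincreasing and not constant, so it is strictly decreasing.

(ii) Using $g_t(\cdot-x)$ in (1) gives
$$N/D(x,1)\le\int_{\Omega-x}g_t^2+C(\lambda t^{-d}+t^{q-d}).$$
Let $x$ depend on $n$. After passing to a subsequence there are three cases.

- If $x$ stays bounded, fix any $t$ small enough that $t(\Omega-x)\subseteq B(0,r)$. This set avoids the open ball $B(0,t\delta)$, so the integral tends to zero by Lemma 2. Then let $t\to0$.
- If $|x|\to\infty$ and $|x|\le\lambda^{-1/(2d)}$, take $t=r/(2|x|)$. The integral is eventually at most $t^{-d}\sup_{|y|\ge|x|/2}\chi(y/\sigma)^2$, which tends to zero.
- If $|x|>\lambda^{-1/(2d)}$, take $t=\lambda^{1/(2d)}$. The integral is eventually at most $\lambda^{-1}\int_{|y|\ge|x|/(2\sigma)}\chi^2$, which tends to zero.

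In the last two cases $t\to0$ and $\lambda t^{-d}=O(\lambda^{1/2})$. So $N/D(x,1)\to0$ in every case. ∎

## 4 The limiting ellipsoid problem

By (7), the optimality condition (3) can be solved pointwise in the limit. Put $S(x)=G(x,p(x)/\nu)$. For $u>0$ define $a_u(x)\in(0,p(x)/\nu]$ on $\Omega^\circ$ by
$$G(x,a_u(x))=\max\{u,S(x)\}.$$
By Lemma 3(i), $a_u(x)$ is well defined, continuous in $(x,u)$ and nonincreasing in $u$. It has a positive lower bound that is uniform over $x$, over profiles and over bounded $u$.

The integral $\int a_u$ tends to $1/\nu$ as $u\to0$ and to $0$ as $u\to\infty$. So there is a $\theta$ with $\int a_\theta=1$. Put
$$a^*=a_\theta,\qquad S^*=\max\{\theta,S\}.$$
The set $\{S<\theta\}$ has positive volume, since otherwise $\int a^*=1/\nu$. Consequently
$$P(S\ge\theta)=\nu\int_{S\ge\theta}a^*<\nu,\qquad \int a_u>1\ \text{ for }u<\theta,\qquad\int a_u<1\ \text{ for }u>\theta.\tag{9}$$

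The number $\theta$ is bounded uniformly over profiles. To see this, fix a compact $\Omega_0\subset\Omega^\circ$ with $P(\Omega\setminus\Omega_0)\le\nu/2$. Then $\int_{\Omega_0}a^*\ge1/2$, so $a^*(x)\ge1/(2\operatorname{vol}\Omega)$ at some $x\in\Omega_0$. At this point $\theta\le G(x,a^*(x))\le C$, by (5) and $G(0,1)=1$. Hence $\inf a^*$ has a positive lower bound common to all profiles.

We cannot apply (7) to $\hat\alpha$ directly. We will instead compare $\hat\alpha$ with a sampled version of $a^*$, using the following inequality.

**Lemma 4.** *For measures $\alpha,\beta$ on the sample,*
$$J(\alpha,\beta):=\sum_i(\alpha_i-\beta_i)\big(D(x_i,\beta)-D(x_i,\alpha)\big)\ge0 .$$
*If a finite measure $\tau$ satisfies $\int f^2d\tau\le L\,\mathcal E_\beta(f)$ for all $f$, then for $0<\varepsilon\le1$*
$$\int|D(x,\alpha)-D(x,\beta)|\,d\tau\le\varepsilon\int D(x,\beta)\,d\tau+\frac{2L}{\varepsilon}J(\alpha,\beta).$$

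*Proof.* Let $R=M_\beta^{-1/2}M_\alpha M_\beta^{-1/2}$, a positive finite-rank perturbation of $I$. Then
$$J=\operatorname{trace}\big[(M_\beta^{-1}-M_\alpha^{-1})(M_\alpha-M_\beta)\big]=\operatorname{trace}\big[R^{-1}(R-I)^2\big]\ge0 .$$
For $z>0$, the inequality $|1/z-1|>\varepsilon$ implies $|z-1|\ge\varepsilon/2$. Hence
$$|R^{-1}-I|\preceq\varepsilon I+(2/\varepsilon)R^{-1}(R-I)^2.$$
With $\psi=M_\beta^{-1/2}\phi(x)$, the integrand on the left is $|\langle\psi,(R^{-1}-I)\psi\rangle|$. The result follows from $\|\psi\|^2=D(x,\beta)$ and $\int\psi\otimes\psi\,d\tau\preceq LI$. ∎

## 5 Statistical Analysis

We use a special case of the operator Bernstein inequality with intrinsic dimension.

**Theorem 1.** [12; 17, Chapter 7] *Let $Z_1,\dots,Z_n$ be i.i.d. positive rank-one operators on a separable Hilbert space, with $EZ_1\preceq I$ and $\|Z_1\|\le L$, where $L\ge1$. There are absolute constants $C,c>0$ such that, for $0<\varepsilon\le1$,*
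$$\Pr\Big(\big\|n^{-1}\textstyle\sum_iZ_i-EZ_1\big\|>\varepsilon\Big)\le CL\,e^{-cn\varepsilon^2/L}.$$

The *sampled version* of a weight $b$ is the measure $\beta$ with $\beta_i=b(x_i)/(np(x_i))$. Apply Theorem 1 to $Z_i=n\beta_i\,\psi_i\otimes\psi_i$, where $\psi_i=M_b^{-1/2}\phi(x_i)$ and $L=O(N_\infty)$. By (A3), uniformly in $f$ and in $x\in\mathbb R^d$,
$$\mathcal E_\beta(f)=(1+o_P(1))\,\mathcal E_b(f),\qquad D(x,\beta)=(1+o_P(1))\,D(x,b).\tag{10}$$
With (7), dominated convergence and Markov's inequality, this gives, for compact $\Omega_0\subset\Omega^\circ$,
$$\int_{\Omega_0}\big|D(x,\beta)/N-G(x,b(x))\big|\,d(P+P_n)=o_P(1).\tag{11}$$

To describe the threshold, let $c_i(u)$ be the largest $c\in[0,1/\nu]$ with $D(x_i,cP_n)\ge u$, for $0<u\le1/\gamma$. This decreases continuously from $1/\nu$ to $0$. Let $\tilde\mu$ solve $\sum_ic_i(\tilde\mu)=n$. We can now state the main result, which concerns the full sequence and does not mention the profile.

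**Theorem 2.** *Under (A1)–(A3), the following limits hold in probability.*

*(a) The optimised distance satisfies*
$$\frac{\hat D(X)}{\max\{\mu,\bar D(X)\}}\to1 .$$

*(b) For $1\le\rho<\rho'$, $\operatorname{vol}(\bar A(\rho)\setminus\hat A(\rho'))\to0$. For $\rho<1$, $\operatorname{vol}\hat A(\rho)\to0$. For every $\rho$, $\operatorname{vol}(\bar A(\rho)\setminus\Omega)\to0$.*

*(c) The threshold satisfies $\mu/\tilde\mu\to1$.*

One eigendecomposition of the kernel matrix gives $D(\cdot,cP_n)$ for every $c$. So the distance and the threshold are determined, to first order, without solving (2).

*Proof.* It is enough to prove the limits along a subsequence with a profile. Fix a compact $\Omega_0\subset\Omega^\circ$ and $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$ or $n$.

*Step 1: a comparison weight.* By (9) we can choose $\theta'\in(\theta,\theta+\eta)$ with $1-\eta<\int a_{\theta'}<1$. Take a continuous $\zeta:\Omega\to[0,1]$, compactly supported in $\Omega^\circ$ and equal to $1$ on $\Omega_0$. Define the weight
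$$a=\zeta a_{\theta'}+(1-\zeta)p/\nu .$$
We choose $\zeta$ so that $P(\zeta<1)\le\eta$ and $1-\eta<\int a<1$. Note that $a\ge\inf a_{\theta+1}>0$.

Let $b$ be any weight, $\beta$ its sampled version, and $F$ a Borel subset of $\{b=a\}$. We claim that
$$\sum_{x_i\in F}(\hat\alpha_i-\beta_i)\big(D(x_i,\beta)/N-\theta'\big)\le C\eta+o_P(1).\tag{12}$$
Write $w=a/p$ and $y=D(\cdot,\beta)/N$. Since $0\le\hat\alpha_i\le1/(\nu n)$, the $i$th term is at most $1/n$ times the value at $x_i$ of
$$(1/\nu-w)(y-\theta')_++w(\theta'-y)_+ .\tag{13}$$
The first summand vanishes outside the support of $\zeta$, and the second is at most $\theta'/\nu$. By (10), replacing $y$ by $D(\cdot,b)/N$ changes (13) by $o_P(1)$ uniformly. After this replacement (13) is deterministic and uniformly bounded, so its empirical mean over $F$ differs from its expectation by $o_P(1)$.

By (7), $y\to G(x,a(x))$ on $F\cap\Omega^\circ$. Where $w<1/\nu$ we have $a_{\theta'}\le a<p/\nu$, and so $G(x,a)\le G(x,a_{\theta'})=\theta'$. Thus the first summand tends to zero. Where $\zeta=1$ we have $G(x,a)\ge\theta'$, so the second tends to zero there. Dominated convergence now gives (12).

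*Step 2: the distance.* Take $b=a$ and $F=\Omega$. With probability tending to one, $\sum_i(\hat\alpha_i-\beta_i)\in(0,\eta)$. By (3), (12) and $\mu>0$,
$$\frac{J(\hat\alpha,\beta)}N\le\sum_i(\hat\alpha_i-\beta_i)\frac{D(x_i,\beta)-\mu}{N}\le C\eta+\theta'\eta+o_P(1).$$
Apply Lemma 4 with $\varepsilon=\sqrt\eta$ and with $\tau$ the restriction of $P+P_n$ to $\Omega_0$. By (10) and the lower bound on $a$, its hypothesis holds with $L=C$, with probability tending to one. On $\Omega_0$ we have $|G(x,a)-S^*|\le\eta$. Together with (11), this bounds $\int|\hat D/N-S^*|\,d\tau$ by $C\sqrt\eta+o_P(1)$. As $\eta$ is arbitrary,
$$\int_{\Omega_0}|\hat D/N-S^*|\,d(P+P_n)=o_P(1)\quad\text{for every compact }\Omega_0\subset\Omega^\circ.\tag{14}$$

*Step 3: the threshold.* By (3), at least $(1-\nu)n$ training points have $\hat D\le\mu$, and at least $\nu n$ have $\hat D\ge\mu$. Fix $\varepsilon>0$. By (14), the fraction with $\hat D/N<\theta-\varepsilon$ is $o_P(1)$. The fraction with $\hat D/N>\theta+\varepsilon$ is at most $P(S>\theta)+o_P(1)$, and $P(S>\theta)<\nu$ by (9). Hence
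$$\mu/N\to\theta\quad\text{in probability}.\tag{15}$$

*Step 4: conclusion.* By (11) with $b=p/\nu$, we have $\bar D(X)/N\to S(X)$ in probability. With (14) and (15), this proves (a).

By (10), (15) and Lemma 3(ii), $\bar A(\rho)$ lies in any given neighbourhood of $\Omega$ with probability tending to one. This proves the last claim of (b), and reduces the other two to subsets of $\Omega$. The ratio in (a) is at least $\rho'/\rho$ on $\bar A(\rho)\setminus\hat A(\rho')$ when $\rho\ge1$, and is at most $\rho$ on $\hat A(\rho)$. Since $p$ is bounded below, (b) follows from (a).

For each $c>0$, (7) and (10) give $D(x_1,cP_n)/N\to G(x_1,cp(x_1))$ in probability. Lemma 3(i) and $D\le1/\gamma$ imply $N\gamma\to0$, so $c_1(Nu)$ is eventually defined for each $u>0$. As $G$ is strictly decreasing, $c_1(Nu)\to a_u(x_1)/p(x_1)$ in probability. By boundedness and exchangeability, $n^{-1}\sum_ic_i(Nu)\to\int a_u$. Now (9) gives $\tilde\mu/N\to\theta$, which proves (c). ∎

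By (9), (14) and (15), the ratio $\hat D/\mu$ tends to $1$ on a set of probability greater than $1-\nu$. Theorem 2 does not say on which side of the surface these points fall. The next result shows that a positive fraction of them fall outside, even at the modes of the density.

**Theorem 3.** *Under (A1)–(A3) there is $c_0>0$ such that, for every Borel set $B\subseteq\Omega$,*
$$\liminf_{n\to\infty}\Pr\big(X\in B,\ \hat D(X)>\mu\big)\ge c_0P(B).$$
*Hence there is no set $A$ of positive volume for which $\operatorname{vol}(\hat A(1)\,\triangle\,A)\to0$ in probability.*

*Proof.* Pass to a subsequence that attains the lower limit and has a profile. Let $h\ge0$ be continuous, with support in a compact $\Omega_0\subset\Omega^\circ$. We first use Minty's monotonicity argument [13] to show that
$$\int h\,d\hat\alpha\ge\int h\,a^*-o_P(1).\tag{16}$$
Take $a$ from Step 1 above. Define a weight $b\le a$ by $G(x,b)=G(x,a)+h$ on $\Omega_0$ and $b=a$ elsewhere. Let $\beta$ be its sampled version, and split the nonnegative sum $J(\hat\alpha,\beta)/N$ in two.

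By (3), (12) and (15), the terms with $x_i\notin\Omega_0$ add up to at most $C\eta+o_P(1)$. By (11), (14) and $|\hat\alpha_i-\beta_i|\le1/(\nu n)$, the other terms add up to
$$\int h\,d\hat\alpha-\int hb+O(\eta)+o_P(1).$$
Letting $\eta\to0$ gives $\int h\,d\hat\alpha\ge\int h\,b_h-o_P(1)$, where $G(x,b_h)=S^*+h$. Apply this to $\varepsilon h$ and divide by $\varepsilon$. Since $b_{\varepsilon h}\to a^*$ as $\varepsilon\to0$, (16) follows.

Next we use a leave-one-out argument. Put $x_{n+1}=X$, and let $\alpha^+$ solve (2) on the $n+1$ points with the same upper bound $1/(\nu n)$. The proofs of (10)–(16) apply to $\alpha^+$, because the extra point adds only a term of norm $O(N_\infty/n)$ in the proof of (10).

The maximiser $\alpha^+$ is almost surely unique, since the $\phi(x_i)$ are linearly independent and $\log\det$ is strictly concave. If $\hat D(X)\le\mu$, then $(\hat\alpha,0)$ satisfies (3), and so $\alpha^+_{n+1}=0$. Therefore $1\{\hat D(X)>\mu\}\ge\nu n\,\alpha^+_{n+1}$. By exchangeability and (16),
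$$E\big[h(X)1\{\hat D(X)>\mu\}\big]\ge\frac{\nu n}{n+1}\,E\int h\,d\alpha^+\ge\nu\int h\,a^*-o(1).$$
Approximate $1_B$ by such functions $h$ in $L^1(\Omega)$. The first claim follows from the uniform lower bound on $a^*$ in Section 4. A limit set $A$ would lie in $\Omega$ up to a null set by Theorem 2(b), and $B=A\cap\Omega$ then gives a contradiction. ∎

## 6 Examples: Laplace and Gaussian kernels

By Theorems 2 and 3, the ellipsoid must be inflated if it is to estimate a set. Whether that set has minimum volume depends on the kernel. Fix $\sigma$ and consider two cases.

- **Matérn:** $s\propto(1+u^2)^{-b}$ with $b\ge1$ and $2b>d$, and $\Omega$ is any convex body. Put $v=1$ and $\kappa=1-d/(2b)$. The Laplace kernel has $b=(d+1)/2$.
- **Gaussian:** $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, as in the experiment of [8], and $\Omega=[-1,1]^d$. Put $v(x)=\prod_j(1-x_j^2)^{-1/2}$, where $x_j$ now denotes a coordinate, and $\kappa=1$.

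**Theorem 4.** *In either case, let $\ell$ solve $\int_\Omega\min\{p,\ell v\}=\nu$. Let $\rho>1$, and suppose that $\{p=\rho^{-1/\kappa}\ell v\}$ is a null set. Then, in probability,*
$$\operatorname{vol}\Big(\hat A(\rho)\ \triangle\ \{x\in\Omega^\circ:\ p(x)\ge\rho^{-1/\kappa}\ell\,v(x)\}\Big)\to0 .$$

*Proof.* It suffices to show that every profile equals $(v(x)/c)^\kappa$. For then $a^*=\min\{p,\ell v\}/\nu$ and $S^*/\theta=\max\{1,\ell v/p\}^\kappa$, and the claim follows from (14), (15) and Theorem 2(b).

In the Matérn case, Corollary 1 of [14] gives $1/D(x,c)\sim C\gamma^{d/(2b)}c^{\kappa}$ for $x\in\Omega^\circ$, with $C$ independent of $x$ and $c$. This is the required profile.

In the Gaussian case we compare with polynomials, as is done for flat kernels [2]. By [16], the space consists of the functions $f=e^{-|x|^2/2\sigma^2}g$, where $g=\sum_\iota g_\iota x^\iota$ and $\|f\|^2=\sum_\iota g_\iota^2\,\iota!\,\sigma^{2|\iota|}<\infty$. For the weight $a=c\,e^{|x|^2/\sigma^2}$, (1) becomes
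$$a(x)D(x,a)=\max_g\frac{g(x)^2}{\int_\Omega g^2+(\gamma/c)\|f\|^2}.\tag{17}$$

Let $L_l$ be the orthonormal Legendre polynomials. The maximum of $g(x)^2/\int_\Omega g^2$ over polynomials of total degree at most $m$ is $K_m(x)=\sum_{|\iota|\le m}\prod_jL_{\iota_j}(x_j)^2$. For $|y|<1$ it is classical that $\sum_{l\le m}L_l(y)^2\sim m/(\pi\sqrt{1-y^2})$ [11]. So the measures $m^{-1}\sum_lL_l(y)^2\delta_{l/m}$ converge vaguely to $(\pi\sqrt{1-y^2})^{-1}$ times Lebesgue measure on $[0,\infty)$. Evaluating their product on the unit simplex gives
$$K_m(x)\sim m^dv(x)/(\pi^dd!).$$

Put $m=\log(1/\gamma)/\log\log(1/\gamma)$ and $m_\pm=\lfloor(1\pm\varepsilon)m\rfloor$. Then $m_\pm!=\gamma^{-(1\pm\varepsilon)+o(1)}$, and $C^m=\gamma^{o(1)}$ for any constant $C$.

If $\deg g\le m_-$, expansion in Legendre polynomials gives $\sum g_\iota^2\le C^m\int_\Omega g^2$. Hence $\gamma\|f\|^2=o(1)\int_\Omega g^2$, and (17) is at least $(1-o(1))K_{m_-}(x)$.

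Conversely, by Cauchy–Schwarz, the square of the part of any $g$ of degree above $m_+$ is bounded on $\Omega$ by
$$\|f\|^2\sum_{l>m_+}\frac{(d/\sigma^2)^l}{l!}=o(\gamma)\|f\|^2 .$$
This part is therefore uniformly $o(1)$ when the denominator in (17) equals $1$. So (17) is at most $(1+o(1))K_{m_+}(x)$.

Letting $\varepsilon\to0$ gives $a(x)D(x,a)\sim m^dv(x)/(\pi^dd!)$. By Lemma 2, $cD(x,c)$ has the same asymptotic value for every $c>0$. Since $v(0)=1$, the profile is $v(x)/c$. ∎

For Matérn kernels the limit is an upper level set of $p$, so it has minimum volume among sets of its probability. For the Gaussian kernel, at any fixed bandwidth, it minimises $\int_Av$ instead.

The two criteria can give opposite answers. Take $p(x)=\frac3{14}(2+x^2)$ on $[-1,1]$. The derivative of $(2+u)^2(1-u)$ is $-3u(2+u)$, so $p/v$ is strictly decreasing in $|x|$. For every $\nu\in(0,1)$, $\sigma>0$ and $\rho>1$, the Gaussian ellipsoid therefore converges to an interval $[-x_0,x_0]$ with $0<x_0<1$. This interval consists of the points of *lowest* density. Among all subsets of the support with the same probability, it has the largest volume.

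## 7 Conclusions

We have determined the first-order behaviour of the soft margin kernel RMVCE. Its distance is the equally weighted kernel Mahalanobis distance, clipped from below at the threshold. The ellipsoid itself estimates no set of positive volume. Its inflations select, up to an arbitrarily small change of threshold, the regions that the equally weighted distance already gives. These have minimum volume for the Laplace kernel and can have maximum volume for the Gaussian kernel.

The proofs require a convex support, a density bounded below and a fixed $\nu$, and they give no rates. Theorem 3 bounds the local rejection rate from below only. We have not shown that the rate $\nu a^*/p$ in its proof is exact.
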